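# Huber's ratio is exact for the convex loss Lasso and for the minimax risk in sparse linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hannay and Deléamont showed that Huber's ratio $V=\mathbb E[\psi^2]/\mathbb E[\psi']^2$ multiplies the usual upper bounds for the Lasso when the squared loss is replaced by a convex loss. We prove that it determines the error itself. At a fixed design, the prediction error of the convex loss Lasso equals, to first order, the risk of the classical Lasso under Gaussian noise of variance $\sigma^2V$, with known or estimated scale. The assumptions are weaker than theirs and allow $s\log(ep/s)=o(n)$ in place of $s^2\log p=o(n)$. We then extend Huber's minimax theorem to sparse regression and to all estimators. For every design with vanishing sparse leverage and diverging Gaussian minimax risk, the minimax error over a contamination neighbourhood is asymptotically the Gaussian minimax risk divided by the least Fisher information. This holds for $p\gg n$ and under arbitrary correlations. One estimator attains this value, and it also adapts to every symmetric error law with finite Fisher information.

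**MSC subject classifications:** Primary 62F35; secondary 62J07, 62C20.
**Keywords and phrases:** Robust Lasso, Fisher information, exact minimax risk, universality, concomitant scale.

## 1. Introduction

The Lasso [26] is easily disturbed by heavy-tailed or contaminated errors. The usual remedy is to replace the squared loss by another convex loss $\rho$, with derivative $\psi$. In fixed dimension the effect of this change is known exactly: the error variance is replaced by $V=\mathbb E[\psi(\epsilon)^2]/\mathbb E[\psi'(\epsilon)]^2$. Huber [15] found the loss that minimizes the largest value of $V$ over a contamination neighbourhood.

Hannay and Deléamont [14] found the same ratio in high-dimensional error bounds, and concluded that Huber's loss makes those bounds minimax. Whether the bounds are sharp was left open. The point matters, because minimizing an upper bound need not minimize the error.

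We settle this question at two levels. First, the convex loss Lasso has the same prediction error as a Gaussian Lasso with variance $\sigma^2V$, up to a remainder negligible relative to the oracle bound (Theorems 3.1 and 4.1). Second, no estimator of any kind improves on the best value of the ratio, and this value is attained (Theorem 5.1). If $R$ is the minimax risk of the design under standard Gaussian noise and $F_0$ is Huber's least favourable law, the robust minimax error is
$$(1+o(1))\,\sigma^2R/I(F_0).$$
The second result needs no compatibility or eigenvalue condition. It therefore applies to designs for which no formula for $R$ is available.

Section 2 reviews earlier work. Sections 3 and 4 treat the Lasso with known and estimated scale, and Section 5 treats minimaxity. Section 6 discusses limitations. All proofs are in the appendices.

## 2. Literature review and motivation

We observe
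$$Y=X\beta^0+\sigma\epsilon ,$$
where $X\in\mathbb R^{n\times p}$ is fixed, $\sigma>0$, the $\epsilon_i$ are i.i.d., and $\beta^0$ is supported in a set $S$ of size $s\ge1$. The columns of $X$ have Euclidean norm at most 1. Thus $\|X(\hat\beta-\beta^0)\|^2$ is $n$ times the prediction error as normalized in [14].

Limits are taken as $n\to\infty$, and $p,s,X,\beta^0$ may depend on $n$. We write "whp" for "with probability tending to one". Throughout, $Z$ is a standard Gaussian vector, $X_I$ consists of the rows of $X$ indexed by $I$, and $\|\cdot\|_{sg}$ is the sub-Gaussian norm. For a fixed $c>1$, the compatibility constant is
$$\phi^2=\inf\{s\|Xu\|^2/\|u_S\|_1^2:\ u\ne0,\ \|u_{S^c}\|_1\le c\|u_S\|_1\}.$$
Taking random signs on $S$ shows that $\phi\le1$.

### 2.1. Classical Lasso

Under Gaussian noise, the Lasso has prediction error $O(\sigma^2s\log p/\phi^2)$ [6]. Sharper upper bounds are in [3, 4, 8], and design-specific lower bounds are in [1]. For isotropic Gaussian designs and Gaussian noise, the minimax error is asymptotically $2\sigma^2s\log(p/s)$, both in probability [23] and in expectation [13].

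### 2.2. Convex loss Lasso

With known scale, the convex loss Lasso is
$$\hat\beta\in\arg\min_\beta\ \sum_{i=1}^n\sigma\rho\Big(\frac{Y_i-(X\beta)_i}{\sigma}\Big)+\lambda\|\beta\|_1. \tag{2.1}$$
Put $a=\mathbb E\psi'(\epsilon)$ and $v=\mathbb E\psi(\epsilon)^2$. In [14] the errors are symmetric, $\psi$ is odd, Lipschitz and piecewise smooth, and the even moments of $\psi(\epsilon)$ are at most those of $\mathcal N(0,v)$. The design satisfies, with $c=3$,
$$\max_{i,j}|X_{ij}|\le K/\sqrt n,\qquad \frac{s}{\phi^2}\sqrt{\frac{\log p}{n}}\to0. \tag{2.2}$$
For $\lambda=2\sqrt{v(t^2+2\log p)}$, their Theorem 3.2 gives, with asymptotic probability at least $1-2e^{-t^2/2}$,
$$\frac a{\sigma^2}\|X(\hat\beta-\beta^0)\|^2+\frac{2\lambda}\sigma\|\hat\beta-\beta^0\|_1\le(16+o(1))\frac{\lambda^2s}{a\phi^2}. \tag{2.3}$$
Their Theorem 4.1 is the analogue for estimated scale.

### 2.3. Robust Lasso and efficiency

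Later work on Huber's loss allows $s\log p$ of order $n$, but does not identify the exact constant; see [18, 24]. The closest fixed-design result is that of d'Orsi et al. [10], under restricted eigenvalue and well-spreadness conditions. Our leverage conditions are asymptotic versions of well-spreadness.

The closest exact result is the first order expansion of Bellec and Kuchibhotla [2]. It requires i.i.d. sub-Gaussian rows and a Lipschitz $\psi'$, which excludes the Huber and absolute losses. Their exact risk identity concerns the squared loss with isotropic Gaussian rows.

When the number of active parameters is proportional to $n$, the ratio $V$ no longer describes the error [5, 9]. For smooth nonparametric regression, the inverse Fisher information is known to play the role of the Gaussian variance [11, 12].

### 2.4. Problems with existing bounds

Inequality (2.3) is one-sided, so it cannot rank two losses. It says nothing about estimators other than the Lasso. It also requires $s=o(\sqrt n)$ and an infinite family of moment inequalities. The later results above either lose the exact constant or rely on a random design. We address each of these points.

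## 3. Exact error with known scale

### 3.1. Set-up

Let $\rho$ be a primitive of $\psi$.

**Assumption 3.1.** *For a constant $B$, we have $|\psi(x)-\psi(y)|\le B(1+|x-y|)$ and $\|\psi(\epsilon)\|_{sg}\le B$. Moreover $\mathbb E\psi(\epsilon)=0$ and $v=\mathbb E\psi(\epsilon)^2>0$. For some $a>0$, as $t\to0$,*
$$\mathbb E\psi(\epsilon+t)=at+o(t),\qquad \mathbb E(\psi(\epsilon+t)-\psi(\epsilon))^2\to0 .$$

The error law may depend on $n$, provided that $B$ is fixed, both limits are uniform, and $a,v$ stay away from zero. We set $V=v/a^2$.

The assumptions of [14] imply Assumption 3.1, by dominated convergence. It also covers the absolute and quantile losses, when the relevant error quantile is zero and the distribution function has a positive derivative there. Symmetry is not needed.

Define
$$\lambda_0=\sqrt{2v\log(ep/s)},\qquad \bar s=s/\phi^2,\qquad N=\lambda^2\bar s,$$
so that $N$ is the order of the bound (2.3). The *restricted leverage* is
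$$h=\sup\{\|X_Iu\|^2:\ |I|\le N,\ \|u\|_1\le\sqrt{\bar s},\ \|Xu\|\le1\}.$$

**Assumption 3.2.** *We have $\phi>0$, $\lambda\to\infty$, $\limsup\lambda_0/\lambda<1-1/c$, and $h\to0$.*

The compatibility constant is allowed to tend to zero.

### 3.2. Basic bounds

We begin with a bound for Gaussian noise. Separating the span of the active columns is an idea used in [8].

**Lemma 3.1.** *There is a random variable $D\ge0$ with $\mathbb ED^2\le3s$ such that, for all $u$,*
$$|\langle Z,Xu\rangle|\le\sqrt{2\log(ep/s)}\,\|u_{S^c}\|_1+D\|Xu\|.$$

### 3.3. Controlling the empirical process

For $W\subset\mathbb R^n$, put $\mathrm{rad}(W)=\sup_W\|w\|$ and $\gamma(W)=\mathbb E\sup_W|\langle Z,w\rangle|$. Let $w^\kappa$ be $w$ with each coordinate clipped to $[-\kappa,\kappa]$. In this subsection $N\to\infty$ is arbitrary.

We call a sequence of sets $W$ *diffuse at level $N$* if
$$\mathrm{rad}(W)^2=O(N),\qquad\gamma(W)=O(N),\qquad \sup_W\|w-w^\kappa\|^2=o(N)\ \text{ for each }\kappa>0 .$$
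Since $\|w-w^\kappa\|$ is the distance to a cube, this property passes to subsets, bounded multiples and convex hulls. The third requirement follows from
$$\sup_{w\in W}\max_{|I|\le N}\|w_I\|^2=o(N), \tag{3.1}$$
because then fewer than $\lfloor N\rfloor$ coordinates eventually exceed $\kappa$ in absolute value.

**Lemma 3.2.** *Suppose Assumption 3.1 holds and $W$ is diffuse at level $N$. Then, whether or not $\rho$ is convex,*
$$\sup_{w\in W}\Big|\sum_i[\rho(\epsilon_i-w_i)-\rho(\epsilon_i)]+\langle\psi(\epsilon),w\rangle-\frac a2\|w\|^2\Big|=o_{\mathbb P}(N).$$

The next lemma replaces the scores by Gaussian variables. Its proof adapts the interpolation method for free energies [7, 19].

**Lemma 3.3.** *Let $W$ be diffuse at level $N$, and let $(w_t)_{t\in T}$ be a nonempty family in $W$ with $\log|T|=O(N)$. For an arbitrary deterministic $g:T\to\mathbb R$, let*
$$\Psi(x)=\log\sum_{t}e^{\langle x,w_t\rangle+g(t)}\qquad\text{or}\qquad\Psi(x)=\max_t\{\langle x,w_t\rangle+g(t)\}.$$
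*If $\xi$ has i.i.d. coordinates with mean 0, variance 1 and bounded sub-Gaussian norm, then $\mathbb E|\Psi(\xi)-\mathbb E\Psi(Z)|=o(N)$, uniformly in $g$.*

### 3.4. Exact error of the convex loss Lasso

The Gaussian counterpart of (2.1) and its risk are
$$\hat\beta^G\in\arg\min_\beta\ \frac12\|X\beta^0+\sigma\sqrt VZ-X\beta\|^2+\frac{\sigma\lambda}a\|\beta\|_1,\qquad \mathcal R=\mathbb E\|X(\hat\beta^G-\beta^0)\|^2 .$$
For a given value of $\lambda/\sqrt v$, the risk $\mathcal R$ depends on the loss and the error law only through $V$.

**Theorem 3.1.** *Let $\rho$ be convex, and suppose Assumptions 3.1 and 3.2 hold. Then every solution of (2.1) satisfies*
$$\|X(\hat\beta-\beta^0)\|^2=\mathcal R+o_{\mathbb P}(\lambda^2s/\phi^2). \tag{3.2}$$
*Moreover,*
$$\mathcal R\le(1+o(1))\frac{\sigma^2\lambda^2s}{a^2\phi^2},\qquad \|\hat\beta-\beta^0\|_1\le(1+c+o_{\mathbb P}(1))\frac{\sigma\lambda s}{a\phi^2}. \tag{3.3}$$

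Identity (3.2) also transfers Gaussian lower bounds. For example, by [1, Theorem 3.1], the supremum of $\mathcal R$ over vectors supported in $S$ is at least $\sigma^2\lambda^2s/a^2$. When $\phi$ stays away from zero, the remainder is therefore negligible relative to the worst-case risk. When $\phi\to1$, the first constant in (3.3) is attained.

### 3.5. Scope of the leverage condition

If $|X_{ij}|\le K/\sqrt n$, then
$$h\le N\bar sK^2/n=\Big(\frac{K\lambda s}{\phi^2\sqrt n}\Big)^2 .$$
Hence (2.2), with $p\to\infty$ and the tuning of [14], implies Assumption 3.2. In that setting (3.3) lowers the constants implied by (2.3) from 16 to 1 for prediction and from 8 to 4 for estimation, and it holds whp.

For typical designs, the condition $h\to0$ is much weaker than (2.2).

**Proposition 3.1.** *Let $X=n^{-1/2}\mathsf G\Sigma^{1/2}$, where $\mathsf G$ has i.i.d. isotropic rows of bounded sub-Gaussian norm and $\Sigma$ is any covariance matrix with $\Sigma_{jj}\le1$. Let $\bar s\ge s$ and $N\to\infty$ be deterministic, with $\bar s\log(ep/s)=O(N)$ and $N=o(n)$. Then the column norms are at most $1+o_{\mathbb P}(1)$, and*
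$$h=O_{\mathbb P}\big((N/n)\log(en/N)\big).$$

For such designs, rescaled by a factor $1+o(1)$ and with $\phi$ bounded below, Theorem 3.1 thus covers the range $s\log(ep/s)=o(n)$. Bounded entries alone cannot give this range.

**Example 3.1.** Let $\sqrt nX$ be the $n\times n$ Sylvester–Hadamard matrix, so that $\phi=1$. Let $s$ be a power of two, and let $\beta^0$ equal $b$ on the first $s$ coordinates and zero elsewhere. Then $X\beta^0$ has $n/s$ nonzero entries.

Take $\sigma=1$, symmetric errors, Huber's loss with $|\psi|\le L$, and $\lambda=2\sqrt{2v\log n}$. Bernstein's inequality gives $\|X^T\psi(Y)\|_\infty\le0.55\lambda+2L\sqrt n/s$ whp. If $\lambda s\ge5L\sqrt n$, this is less than $\lambda$. Then $\hat\beta=0$, however large $b$ is.

## 4. Exact error with estimated scale

### 4.1. Scaled convex loss Lasso estimator

Let $\rho(0)=0$ and $\chi(x)=x\psi(x)-\rho(x)$. For a constant $\alpha>0$, consider, as in [14],
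$$(\hat\beta,\hat\sigma)\in\arg\min_{\beta,\ \tau>0}\ \sum_i\tau\Big[\rho\Big(\frac{Y_i-(X\beta)_i}\tau\Big)+\alpha\Big]+\lambda\|\beta\|_1 . \tag{4.1}$$

**Assumption 4.1.** *The error law is fixed and symmetric. The function $\psi$ is odd, nondecreasing and Lipschitz, with $|x|\psi'(x)\le B(1+|\psi(x)|)$ almost everywhere. The equation $\mathbb E\chi(\sigma\epsilon/\tau)=\alpha$ has a unique solution $\tau=\sigma_\alpha$. With $e=\sigma\epsilon/\sigma_\alpha$, the function $\psi$ is almost surely continuously differentiable near $e$, and $\psi(e)$ is sub-Gaussian. Both $a=\mathbb E\psi'(e)$ and $v=\mathbb E\psi(e)^2$ are positive.*

The growth condition follows from the boundedness of $x^2\psi''(x)$ assumed in [14]. Indeed, that assumption gives $\psi'(x)=\psi'(\infty)+O(1/|x|)$.

### 4.2. Exact error of the scaled convex loss Lasso

**Theorem 4.1.** *Suppose Assumptions 4.1 and 3.2 hold. Then every solution of (4.1) satisfies $\hat\sigma\to\sigma_\alpha$ in probability. Moreover, (3.2) and (3.3) hold with $\sigma_\alpha$ in place of $\sigma$ and with $a,v$ as in Assumption 4.1.*

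## 5. Minimaxity over all estimators

### 5.1. Set-up

Let $\Theta=\{X\beta:\|\beta\|_0\le s\}$ and $N_*=s\log(ep/s)$. The Gaussian minimax risk and the *sparse leverage* of the design are
$$R=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\|\hat\theta(\theta+Z)-\theta\|^2,$$
$$h_*=\sup\{\|X_Iu\|^2:\ |I|\le N_*,\ \|u\|_0\le2s,\ \|Xu\|\le1\}.$$

**Assumption 5.1.** *$R\to\infty$ and $h_*\to0$.*

Columns may be arbitrarily correlated, and even repeated. The design may have rank $n$, in which case all the classical leverages equal 1. For the designs of Proposition 3.1, with any $\Sigma$, we have $h_*\to0$ in probability when $N_*\to\infty$ and $N_*=o(n)$ (Appendix A.6).

Write $I(F)$ for the Fisher information for location. We call $F$ *regular* if it has a positive density $f$ such that $-\log f$ is a primitive of a function $\psi$ satisfying Assumption 3.1 under $F$, with $a=v=I(F)$. The normal, logistic, Laplace and Student laws are regular.

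For $0<\delta_0<1$, let
$$\mathcal F=\{(1-\delta_0)\mathcal N(0,1)+\delta_0H:\ H\text{ symmetric}\}.$$
Huber [15] showed that $\mathcal F$ contains the law $F_0$ with density $(1-\delta_0)(2\pi)^{-1/2}e^{-\rho_L}$. Here $\rho_L$ is his loss, $\psi_L$ its derivative, and $L$ is determined by normalization. The law $F_0$ is regular, and
$$I(F_0)=(1-\delta_0)\mathbb P(|Z_1|\le L)=(1-\delta_0)\mathbb E\psi_L(Z_1)^2+\delta_0L^2. \tag{5.1}$$

### 5.2. Minimax error for general designs

Let $\mathbb P_{\theta,F}$ be the law of $Y=\theta+\sigma\epsilon$ when $\epsilon_i\sim F$. Estimators may be randomized.

**Theorem 5.1.** *Suppose Assumption 5.1 holds.*

*(i) For every regular $F$ and every $\eta>0$,*
$$\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb P_{\theta,F}\Big(\|\hat\theta-\theta\|^2>(1-\eta)\frac{\sigma^2R}{I(F)}\Big)\to1 .$$
*The infimum includes estimators that know $F$ and $\sigma$.*

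*(ii) There are estimators $\hat\theta^*$, depending on neither $F$ nor $\sigma$, such that for every symmetric $F$ with $I(F)<\infty$ and all $\sigma,\eta>0$,*
$$\sup_{\theta\in\Theta}\mathbb P_{\theta,F}\Big(\|\hat\theta^*-\theta\|^2>(1+\eta)\frac{\sigma^2R}{I(F)}\Big)\to0 .$$

*(iii) The same estimators satisfy, for all $\delta_0$, $\sigma$ and $\eta$,*
$$\sup_{F\in\mathcal F}\sup_{\theta\in\Theta}\mathbb P_{\theta,F}\Big(\|\hat\theta^*-\theta\|^2>(1+\eta)\frac{\sigma^2R}{I(F_0)}\Big)\to0 .$$

Part (i) at $F_0$ and part (iii) together are Huber's minimax theorem for sparse regression. Parts (i) and (ii) extend the adaptation result of Stone [22].

It is known from low-rank estimation that a weak channel can affect mutual information only through its Fisher information [17]. Theorem 5.1 needs a statement about minimax error, for a set $\Theta$ whose least favourable prior is unknown. We show that any successful estimator forces a gap between two log-partition functions to be small. By Lemma 3.3, this gap does not depend on the error law. A small gap then yields a successful estimator under a different error law. Using this transfer in both directions proves the theorem.

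### 5.3. Minimaxity of the Huberized Lasso

For nearly orthogonal designs the constant is explicit, and a convex program attains it.

**Corollary 5.1.** *Suppose $p/s\to\infty$ and*
$$\sup\big\{\big|\|Xu\|-\|u\|\big|+\|X_Iu\|:\ \|u\|\le1,\ \|u\|_1\le\sqrt s,\ |I|\le N_*\big\}\to0. \tag{5.2}$$
*Then Assumption 5.1 holds and $R=(2+o(1))s\log(p/s)$. Let $\hat\beta$ solve (2.1) with $\rho=\rho_L$ and $\lambda=(1+\eta)\sqrt{2I(F_0)\log(p/s)}$, where $\eta>0$. For every $F\in\mathcal F$ without atoms at $\pm L$, uniformly over $s$-sparse $\beta^0$,*
$$\|X(\hat\beta-\beta^0)\|^2\le\big((1+\eta)^2+o_{\mathbb P}(1)\big)\frac{2\sigma^2s\log(p/s)}{I(F_0)} .$$

Condition (5.2) holds in probability for isotropic sub-Gaussian rows whenever $N_*=o(n)$ (Appendix A.6).

## 6. Discussion

Under a leverage condition, Huber's ratio gives the first order error of the convex loss Lasso. Its minimax value gives the exact price of contamination over all estimators.

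The results are asymptotic, and we give no rates for the remainders. The lower bound is proved for regular laws, which suffices for Huber's neighbourhood. For general designs, $\hat\theta^*$ involves exponentially many terms and a prior obtained from the minimax theorem, so we make no claim that it can be computed efficiently. Contamination of the covariates is not treated.

## Appendix A: Proofs and technical arguments: Section 3

### A.1. Standard tools

Constants $C$ may change from line to line. We use the following facts.

**(T1)** Suppose $M_0=0$ and $\|M_w-M_{w'}\|_{sg}\le b\|w-w'\|$ on $W\cup\{0\}$. Then $\sup_W|M_w|\le Cb(\gamma(W)+x\,\mathrm{rad}(W))$ with probability at least $1-2e^{-x^2}$. This is Talagrand's comparison inequality [27, Section 8.6]. If $W$ is diffuse at level $N$, taking $x=\sqrt N$ gives $\sup_W|M_w|\le CbN$ whp.

**(T2)** If $\mathsf G$ has $m$ independent isotropic rows of bounded sub-Gaussian norm, then $M_w=\|\mathsf Gw\|-\sqrt m\|w\|$ satisfies the hypothesis of (T1) with bounded $b$ [27, Section 9.1].

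**(T3)** If $W$ is the unit ball of a union of at most $\binom ps^2$ subspaces of dimension at most $2s$, then $\mathbb E\sup_W\langle Z,w\rangle^2\le Cs\log(ep/s)$. This follows from chi-squared tails and a union bound.

Our statements hold along arbitrary sequences of parameters, and hence uniformly over them.

### A.2. Proof of Lemma 3.1

Let $E$ be the orthogonal complement of the columns indexed by $S$, and let
$$Q=\{z\in E:\|X^Tz\|_\infty\le\sqrt{2\log(ep/s)}\}.$$
Šidák's inequality [21] bounds the Gaussian measure of an intersection of symmetric slabs from below by the product of their measures. So the standard Gaussian measure of $Q$ in $E$ is at least $(1-s/(ep))^p\ge e^{-s}$.

Talagrand's transport inequality [25] implies that a set of Gaussian measure $q$ has mean squared distance at most $2\log(1/q)$ from a standard Gaussian vector. Since $\dim E^\perp\le s$, the variable $D=\mathrm{dist}(Z,Q)$ satisfies $\mathbb ED^2\le s+2s$. The claim follows by writing $Z$ as a point of $Q$ plus a vector of norm $D$. ∎

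### A.3. Proof of Lemma 3.2

Put $r_i(t)=\int_0^t[\psi(\epsilon_i)-\psi(\epsilon_i-x)]\,dx$. We must compare $\sum_ir_i(w_i)$ with $a\|w\|^2/2$. Fix $\kappa\in(0,1)$.

Since $|r_i'(x)|\le B(1+|x|)$,
$$\sum_i|r_i(w_i)-r_i(w_i^\kappa)|\le B(1+1/\kappa)\|w\|\,\|w-w^\kappa\|=o(N).$$
Likewise $\|w\|^2-\|w^\kappa\|^2=o(N)$.

Next, $\mathbb Er_i(t)=at^2/2+o(t^2)$. Hence $|\sum_i\mathbb Er_i(w_i^\kappa)-a\|w^\kappa\|^2/2|\le\omega_1(\kappa)N$, where $\omega_1(\kappa)\to0$ as $\kappa\to0$.

Finally, let $\omega_2(\kappa)=\sup_{|x|\le\kappa}\|\psi(\epsilon)-\psi(\epsilon-x)\|_{sg}$. These variables are bounded by $2B$ and tend to zero in $L^2$, so $\omega_2(\kappa)\to0$. By independence, the centred process $\sum_i[r_i(w_i^\kappa)-\mathbb Er_i(w_i^\kappa)]$ satisfies (T1) with $b=C\omega_2(\kappa)$. Its supremum is at most $C\omega_2(\kappa)N$ whp. Let $n\to\infty$ and then $\kappa\to0$. ∎

### A.4. Proof of Lemma 3.3

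Consider first the logarithmic form, and fix $\kappa\in(0,1)$. We have
$$\mathbb E\max_t|\langle\xi,w_t-w_t^\kappa\rangle|\le C\sqrt{\log(2|T|)}\;o(\sqrt N)=o(N),$$
and the same holds for $Z$. We may therefore assume $\|w_t\|_\infty\le\kappa$.

Let $m_i(x)$ be the mean of $w_{t,i}^2$ under probabilities proportional to $e^{\langle x,w_t\rangle+g(t)}$. Let $x^{(i)}$ be $x$ with its $i$th coordinate set to zero. Derivatives of $\Psi$ are cumulants, so
$$\sum_im_i\le CN,\qquad(\partial_i\Psi)^2\le m_i,\qquad|\partial_i^3\Psi|\le2\kappa m_i .$$
Also $e^{-2|x_i|}m_i(x^{(i)})\le m_i(x)\le e^{2|x_i|}m_i(x^{(i)})$. If $y$ has independent standardized coordinates, Jensen's inequality then gives $\mathbb Em_i(y^{(i)})\le e^2\,\mathbb Em_i(y)$.

Put $y=\xi\sin\omega+Z\cos\omega$, with $Z$ independent of $\xi$, and let $\dot y$ be its derivative in $\omega$. Then $\mathbb E\dot y_i=\mathbb E\dot y_iy_i=0$. Expand $\partial_i\Psi$ in its $i$th coordinate about $y^{(i)}$. The first two terms contribute nothing, and so
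$$|\mathbb E\,\dot y_i\,\partial_i\Psi(y)|\le\kappa\,\mathbb E\big[|\dot y_i|y_i^2e^{2|y_i|}\big]\,\mathbb Em_i(y^{(i)})\le C\kappa\,\mathbb Em_i(y).$$
Summing over $i$ and integrating over $[0,\pi/2]$ gives $|\mathbb E\Psi(\xi)-\mathbb E\Psi(Z)|\le C\kappa N$.

By the Efron–Stein inequality,
$$\mathrm{Var}\,\Psi(\xi)\le\sum_i\mathbb E(\Psi(\xi)-\Psi(\xi^{(i)}))^2\le\sum_i\mathbb E[\xi_i^2e^{2|\xi_i|}]\,\mathbb Em_i(\xi^{(i)})\le CN .$$
Letting $\kappa\to0$ proves the first case.

For the maximum, apply this case to $(Mw_t,Mg(t))$ with $M$ fixed, and divide by $M$. The result differs from the maximum by at most $M^{-1}\log|T|$. Let $M\to\infty$. ∎

### A.5. Proof of Theorem 3.1

By rescaling, take $\sigma=1$. Put $\xi=\psi(\epsilon)/\sqrt v$, $r=\sqrt{\mathcal R}$ and
$$G_x(u)=\frac a2\|Xu\|^2-\sqrt v\langle x,Xu\rangle+\lambda(\|\beta^0+u\|_1-\|\beta^0\|_1).$$
Then $u^G=\hat\beta^G-\beta^0$ minimizes $G_Z$. For $A>0$ and $\eta>0$, define
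$$U_A=\{u:\lambda\|u\|_1\le AN,\ \|Xu\|\le A\sqrt N\},$$
$$P_\eta=\Big\{u:\ \big|\|Xu\|-r\big|\le\eta\sqrt N,\ \ \lambda\|u\|_1\le\Big(\frac{1+c}a+\eta\Big)N\Big\}.$$
For fixed $A$, the set $XU_A$ is diffuse at level $N$. Indeed, Lemma 3.1 bounds $\gamma(XU_A)$ by $O(N)$, and the left side of (3.1) is $A^2Nh$. Note also that $\lambda^2\le N$, $s=o(N)$ and $\log p\le\bar s\log(ep/s)=O(N)$.

**Step 1: the Gaussian problem.** Choose $c_0>0$ such that $\lambda-\lambda_0\ge(1/c+c_0)\lambda$ eventually. Lemma 3.1 gives
$$G_Z(u)\ge\frac a2\|Xu\|^2-\sqrt vD\|Xu\|+\lambda\{(1/c+c_0)\|u_{S^c}\|_1-\|u_S\|_1\}. \tag{A.1}$$
The definition of $\phi$ gives $\lambda(\|u_S\|_1-\|u_{S^c}\|_1/c)\le\sqrt N\|Xu\|$ for every $u$. Optimality of $u^G$ gives
$$G_Z(u)\ge G_Z(u^G)+\frac a2\|X(u-u^G)\|^2. \tag{A.2}$$
Use (A.2) at $u=0$ and (A.1) at $u^G$. This yields $a\|Xu^G\|\le\sqrt vD+\sqrt N$, which proves the bound on $\mathcal R$ in (3.3).

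Adding (A.2) for two values of $Z$ shows that $Xu^G$ is a $\sqrt V$-Lipschitz function of $Z$, as in [4]. Gaussian concentration then gives $\|Xu^G\|=r+O_{\mathbb P}(1)$.

We claim that for every $\eta>0$ there is $\zeta>0$ such that, whp,
$$G_Z(u)\le G_Z(u^G)+\zeta N\quad\Longrightarrow\quad u\in P_\eta. \tag{A.3}$$
By (A.2), such a $u$ satisfies $|\|Xu\|-r|\le\sqrt{2\zeta N/a}+O_{\mathbb P}(1)$. If $\|u_{S^c}\|_1\le c\|u_S\|_1$, then $\lambda\|u\|_1\le(1+c)\sqrt N\|Xu\|$. Otherwise $\|u\|_1\le2\|u_{S^c}\|_1$, and (A.1) gives
$$c_0\lambda\|u_{S^c}\|_1\le\zeta N+vD^2/(2a)=\zeta N+o_{\mathbb P}(N).$$
In both cases (A.3) follows for small $\zeta$.

From now on take $\eta\le1$ and $A=(1+c)/a+3$. Then $P_{2\eta}$ eventually lies in the interior of $U_A$.

**Step 2: discretization.** We use a form of Maurey's empirical method. For a small fixed $\delta$, let $T=(\delta^2\lambda\mathbb Z)^p\cap U_{2A}$. With $m=\lceil2A\bar s/\delta^2\rceil\ge s$,
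$$|T|\le\binom{2p+m}m\le(3ep/s)^m,\qquad\text{so}\qquad\log|T|=O(N).$$
Whp, both $x=\xi$ and $x=Z$ satisfy $\|X^Tx\|_\infty^2\le CN$. We claim that for such an $x$, every $u\in U_A$ has a companion $u'\in T$ with
$$\sqrt N\|X(u'-u)\|+\lambda\big|\|u'\|_1-\|u\|_1\big|+|G_x(u')-G_x(u)|\le C\delta N, \tag{A.4}$$
where $C$ does not depend on $\delta$.

To see this, round the coordinates of $u$ independently and without bias to adjacent grid points. Rounding never reverses a sign, so $\mathbb E|u_j'|=|u_j|$. Moreover $\sum_j\mathrm{Var}(u_j')\le\delta^2\lambda\|u\|_1\le\delta^2AN$. Hence each of
$$\sqrt N\|X(u'-u)\|,\qquad\langle x,X(u'-u)\rangle,\qquad\lambda(\|u'_{S^c}\|_1-\|u_{S^c}\|_1)$$
has second moment at most $C\delta^2N^2$. Also $\lambda\|u_S'-u_S\|_1\le\delta^2N$ always. Some realization therefore satisfies (A.4), and it lies in $U_{2A}$ if $\delta$ is small.

**Step 3: transfer.** Consider the gap
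$$\Gamma(x)=\min_{T\setminus P_\eta}G_x-\min_{T\cap U_A}G_x .$$
Take $\delta$ with $C\delta\le\eta$. By (A.3), and (A.4) applied to $u^G$, we have $\Gamma(Z)\ge(\zeta-C\delta)N$ whp. Both index sets are deterministic, so Lemma 3.3 gives $\Gamma(\xi)\ge(\zeta-C\delta)N-o_{\mathbb P}(N)$. This is trivial if $T\setminus P_\eta$ is empty.

Suppose that some $u\in U_A\setminus P_{2\eta}$ has $G_\xi(u)\le\min_{U_A}G_\xi+\delta N$. Its companion lies in $T\setminus P_\eta$, so $\Gamma(\xi)\le C\delta N$. For small $\delta$, this event has vanishing probability. We have proved:

(A.5) *For each $\eta$ there is $\delta>0$ such that, whp, every $\delta N$-approximate minimizer of $G_\xi$ over $U_A$ lies in $P_{2\eta}$.*

By Lemma 3.2, the objective (2.1) at $\beta^0+u$ equals a constant plus $G_\xi(u)+o_{\mathbb P}(N)$, uniformly on $U_A$. Whp, all its minimizers over $U_A$ thus lie in $P_{2\eta}$, and hence in the interior of $U_A$. By convexity they are exactly its global minimizers. Since $\eta$ is arbitrary, the theorem follows. ∎

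### A.6. Proof of Proposition 3.1

Let $W=\{\Sigma^{1/2}u:\|u\|_1\le\sqrt{\bar s},\ \|\Sigma^{1/2}u\|\le2\}$. Lemma 3.1, applied to the matrix $\Sigma^{1/2}$, gives $\gamma(W)=O(\sqrt N)$. By (T1) and (T2),
$$\sup_{w\in W}\big|\|\mathsf Gw\|/\sqrt n-\|w\|\big|=o_{\mathbb P}(1).$$
This bounds the column norms. By rescaling $u$, it also shows that whp $\|u\|_1\le\sqrt{\bar s}$ and $\|Xu\|\le1$ imply $\Sigma^{1/2}u\in W$.

Now apply (T1) and (T2) to each set of $\lfloor N\rfloor$ rows, with $x^2=2N\log(en/N)$. A union bound gives $\|\mathsf G_Iw\|^2\le CN\log(en/N)$ whp, for all $|I|\le N$ and $w\in W$. This is the bound on $h$. ∎

For $h_*$, take $N=N_*$, replace the $\ell_1$ constraint by $\|u\|_0\le2s$, and use (T3). With $\Sigma=I$, $\bar s=s$ and $N=N_*$, the two estimates above give (5.2).

## Appendix B: Proofs and technical arguments: Section 4

Rescale so that $\sigma_\alpha=1$. Then $Y=X\beta^0+e$, and $(\psi,e)$ satisfies Assumption 3.1. Put
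$$\ell_\tau(w)=\sum_i\tau[\rho((e_i-w_i)/\tau)-\rho(e_i/\tau)].$$

### B.1. Technical arguments on the scale

**Lemma B.1.** *If $W$ is diffuse at level $N$ and $\delta_n\to0$, then*
$$\sup_{w\in W,\ |\tau-1|\le\delta_n}\Big|\ell_\tau(w)+\langle\psi(e),w\rangle-\frac a2\|w\|^2\Big|=o_{\mathbb P}(N).$$

*Proof.* The growth condition and Gronwall's inequality give, for $\tau,\tau'\in[1/2,2]$,
$$|\psi(y/\tau)-\psi(y/\tau')|\le C|\tau-\tau'|(1+|\psi(y)|). \tag{B.1}$$
Write $\ell_\tau(w)=-\langle\psi(e/\tau),w\rangle+\sum_ir_{i,\tau}(w_i)$, where
$$r_{i,\tau}(t)=\int_0^t[\psi(e_i/\tau)-\psi((e_i-x)/\tau)]\,dx .$$
Fix $\kappa\in(0,1)$. As in A.3, replacing $w$ by $w^\kappa$ in the last sum costs $o(N)$. By dominated convergence, $\mathbb Er_{i,\tau}(t)=(a+o(1))t^2/2$ as $(t,\tau)\to(0,1)$. It remains to bound
$$M_{w,\tau}=\langle\psi(e)-\psi(e/\tau),w\rangle+\sum_i[r_{i,\tau}(w_i^\kappa)-\mathbb Er_{i,\tau}(w_i^\kappa)].$$
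This process is centred, by symmetry. Once $\delta_n\le\kappa$, (B.1) and the Lipschitz property of $\psi$ give
$$\|M_{w,\tau}-M_{w',\tau'}\|_{sg}\le C\big(\kappa\|w-w'\|+\sqrt N|\tau-\tau'|\big).$$
Apply (T1) to the set of vectors $(\kappa w,\sqrt N(\tau-1))\in\mathbb R^{n+1}$. It gives $\sup|M|\le C\kappa N$ whp. Let $\kappa\to0$. ∎

### B.2. Proof of Theorem 4.1

A vector $u$ supported in $S$ with $\|Xu\|=1$ has $\|u\|_1\le\sqrt{\bar s}$. Hence $h\ge\min(1,\lfloor N\rfloor/n)$, and so $N=o(n)$.

The objective (4.1) at $(\beta^0+u,\tau)$ is jointly convex. It equals
$$nQ_n(\tau)+\ell_\tau(Xu)+\lambda\|\beta^0+u\|_1,\qquad Q_n(\tau)=\frac1n\sum_i\tau[\rho(e_i/\tau)+\alpha].$$
The derivative $Q_n'(\tau)=\alpha-n^{-1}\sum_i\chi(e_i/\tau)$ is nondecreasing. Its limit is positive for $\tau>1$ and negative, possibly $-\infty$, for $\tau<1$. For fixed $\delta\in(0,1)$, both differences $Q_n(1\pm\delta)-Q_n(1\pm\delta/2)$ therefore exceed a positive constant whp. So we can choose $\delta_n\to0$ slowly enough that, whp,
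$$n[Q_n(1\pm\delta_n)-Q_n(1\pm\delta_n/2)]\ge\sqrt{nN}.$$

Minimize over $U_A\times[1-\delta_n,1+\delta_n]$. By Lemma B.1 and (T1), $\sup|\ell_\tau(Xu)|=O_{\mathbb P}(N)=o_{\mathbb P}(\sqrt{nN})$ on this set. So whp no restricted minimizer has $\tau=1\pm\delta_n$.

By Lemma B.1 again, the $u$ component of each restricted minimizer minimizes $G_\xi$ over $U_A$ up to $o_{\mathbb P}(N)$, where $\xi=\psi(e)/\sqrt v$. By (A.5) it lies in $P_{2\eta}$ whp. All restricted minimizers are thus interior, and they coincide with the global ones. ∎

## Appendix C: Proofs and technical arguments: Section 5

We absorb $\sigma$ into $F$. This preserves regularity and divides $I(F)$ by $\sigma^2$. The set $\Theta$ is a closed cone. We write $\mathbb B(x,r)$ for a Euclidean ball. Assumption 5.1 is in force in C.1–C.3.

### C.1. Entropy and preliminary estimators

Let $\check\theta$ be a least squares estimator over $\Theta$ in the Gaussian model. Its error $w$ satisfies $\|w\|^2\le2\langle Z,w\rangle$, so (T3) gives $R\le CN_*$. Also $h_*\ge\min(1,\lfloor N_*\rfloor/n)$, so $N_*=o(n)$.

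The next lemma uses the classical link between minimax risk and local entropy; see, for example, [20].

**Lemma C.1.** *Let $\theta\in\Theta$, $r>0$ and $\delta\in(0,1]$. Every $\delta r$-separated subset of $\Theta\cap\mathbb B(\theta,r)$ has log-cardinality at most $CR\log(2/\delta)$. The set*
$$W(\theta,r)=\mathrm{conv}\big((\Theta-\theta)\cap\mathbb B(0,r)\big)$$
*satisfies $\gamma(W(\theta,r))\le Cr\sqrt R$. It is diffuse at level $R$ when $r=O(\sqrt R)$.*

*Proof.* Take $M\ge4$ points of $\Theta\cap\mathbb B(\theta,r)$ that are $r/2$-separated. Since $\Theta$ is a cone, we may rescale them so that $r^2=\frac12\log M$. The mutual information between a uniformly chosen point and its Gaussian observation is at most $r^2/2$. By Fano's inequality, every test errs with probability at least $1/4$. Hence $R\ge\frac14(r/4)^2=(\log M)/128$.

So $\Theta\cap\mathbb B(\theta,r)$ is covered by $e^{CR}$ balls of radius $r/2$ centred in $\Theta$. Iteration gives the entropy bound, and Dudley's integral gives the bound on $\gamma$.

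Finally, a set of at most $R$ indices splits into boundedly many sets of size at most $N_*$. Thus $h_*\to0$ implies (3.1) at level $R$. ∎

We record a consequence. Suppose $M$ satisfies the hypothesis of (T1) on $\Theta-\theta$ with a bounded constant. For each $b>0$ there are $A_0,b'>0$ such that, for $x\ge A_0\sqrt R$,
$$\mathbb P\big(\exists w\in\Theta-\theta:\ \|w\|\ge x,\ |M_w|\ge b\|w\|^2\big)\le Ce^{-b'x^2}. \tag{C.1}$$
To see this, apply (T1) and Lemma C.1 on each shell $2^ix\le\|w\|\le2^{i+1}x$, with deviation parameter a small multiple of $2^ix$, and sum over $i$. In particular, in the Gaussian model,
$$\|\check\theta-\theta\|\le A_0\sqrt R\ \text{ whp},\qquad\mathbb E\|\check\theta-\theta\|^4=O(R^2). \tag{C.2}$$

**Lemma C.2.** *Let $\tilde\theta$ minimize $\sum_i\rho_0(Y_i-\theta_i)$ over $\Theta$, where $\rho_0(x)=\sqrt{1+x^2}$. For each $m\ge1$ there is $A_0$ such that $\|\tilde\theta-\theta^0\|\le A_0\sqrt R$ whp. This holds uniformly over the true value $\theta^0\in\Theta$ and over symmetric $F$ with $F([-m,m])\ge1/m$.*

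*Proof.* Let $J(w)=\sum_i[\rho_0(\epsilon_i-w_i)-\rho_0(\epsilon_i)]$. Since $\rho_0$ is 1-Lipschitz, $J-\mathbb EJ$ satisfies the hypothesis of (T1).

The function $x\mapsto\mathbb E[\rho_0(\epsilon-x)-\rho_0(\epsilon)]$ is even and convex. On $[-1,1]$ its second derivative is bounded below in terms of $m$. Hence $\mathbb EJ(w)\ge2b\sum_i\min(w_i^2,1)$ for some $b=b(m)>0$.

Fix $A_1$, and let $w\in\Theta-\Theta$ have $\|w\|\le A_1\sqrt{N_*}$. Since $h_*\to0$, eventually at most $N_*$ coordinates of $w$ exceed 1 in absolute value, and they carry at most half of $\|w\|^2$. Thus $\mathbb EJ(w)\ge b\|w\|^2$.

By (T1) and (T3), $|J-\mathbb EJ|\le CA_1N_*$ on this set whp. For large $A_1$, it follows that $J>0$ on the sphere of radius $A_1\sqrt{N_*}$ in the cone $\Theta-\Theta$. By convexity along rays, $J>0$ outside that sphere too. Since $J(\tilde\theta-\theta^0)\le0$, the error lies inside the sphere, and (C.1) completes the proof. ∎

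### C.2. Transfer between error laws

Consider the odd $C^1$ functions with compactly supported derivative. Fix a sequence $\psi_1,\psi_2,\dots$ that is dense among them for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Put $a_l=\mathbb E_F\psi_l'$, $v_l=\mathbb E_F\psi_l^2$ and
$$V_m(F)=\min\{v_l/a_l^2:\ l\le m,\ a_l\ge2/m,\ v_l\ge2/m\}.$$
Let $\mathcal F_m$ be the set of symmetric $F$ for which $F([-m,m])\ge1/m$ and this minimum is over a nonempty set. For each $l$, Assumption 3.1 holds uniformly over the symmetric laws with $a_l,v_l\ge1/(2m)$.

**Proposition C.1.** *Let $F_1$ be regular and $q,c_1>0$. Suppose that for all large $n$ some estimator satisfies*
$$\inf_{\theta\in\Theta}\mathbb P_{\theta,F_1}\big(\|\hat\theta-\theta\|^2\le qR/I(F_1)\big)\ge c_1 .$$
*Then for all $m$ and $q'>q$ there are estimators $\hat\theta'$ with*
$$\sup_{F\in\mathcal F_m}\sup_{\theta\in\Theta}\mathbb P_{\theta,F}\big(\|\hat\theta'-\theta\|^2>q'V_m(F)R\big)\to0 .$$

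*Proof.* By scaling, assume $I(F_1)=1$. Choose an integer $k$ and $\eta\in(0,1)$ such that $q_1=(1+2/k)^2q$ satisfies $(1+\eta)^2q_1<q'$. A constant $A\ge4\sqrt q$, depending only on $m$ and $q$, is specified in Step 3. A small $\delta\in(0,1)$ is chosen last.

For $j\ge1$, let $T_j$ be a maximal $\delta\sqrt R$-separated subset of $\Theta\cap\mathbb B(0,jR)$. Let $\pi$ be a probability on $T_j$ and let $t\in T_j$. For a tuple $(t_1,\dots,t_k)\in T_j^k$, write $w_b=t_b-t$, and let $\bar w$ be the mean of the $w_b$. Define
$$\Psi_+(x)=\log\sum_{\max_b\|w_b\|\le2A\sqrt R}\ \prod_{b=1}^k\pi(t_b)\,e^{\langle x,w_b\rangle-\|w_b\|^2/2},$$
$$\Psi_-(x)=\log\sum_{\max_b\|w_b\|\le A\sqrt R/2}e^{-\eta k\|\bar w\|^2/2}\prod_{b=1}^k\pi(t_b)\,e^{\langle x,w_b\rangle-\|w_b\|^2/2},$$
$$\Delta(\pi,t)=\frac2{\eta k}\,\mathbb E[\Psi_+(Z)-\Psi_-(Z)].$$
Set $\Delta=\infty$ if the second sum vanishes.

By Lemma C.1, both sums have $e^{O(R)}$ terms, and the vectors $\sum_bw_b$ lie in a diffuse set. For $\xi$ as in Lemma 3.3 and finite $\Delta$, that lemma gives, uniformly in $j,\pi,t$,
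$$\frac2{\eta k}[\Psi_+(\xi)-\Psi_-(\xi)]=\Delta(\pi,t)+o_{\mathbb P}(R). \tag{C.3}$$

**Step 1: a successful estimator forces a small gap.** We show that
$$\sup_{j,\pi}\ \pi\{t:\Delta(\pi,t)>q_1R\}\to0. \tag{C.4}$$
Put $r=\sqrt{qR}$. Say that $(t_1,\dots,t_k)$ *surrounds* $t$ if $\max_b\|w_b\|\le2r$ and $\|\bar w\|\le(1+1/k)r$.

Among any $k+1$ points in a ball of radius $r$, one is surrounded by the others. Indeed, their mean squared distance to their centroid is at most $r^2$, so one of them is within $r$ of it. That point is within $(1+1/k)r$ of the mean of the others.

Draw $t\sim\pi$ and $Y=t+\epsilon$, with errors from $F_1$. Let $\nu$ be the posterior, and let $g(t')$ be the $\nu^{\otimes k}$-probability of surrounding $t'$. Set
$$E=\{t'\in T_j\cap\mathbb B(\hat\theta,r):\ g(t')<1/R\}.$$
Applying the observation above to $k+1$ independent draws from $\nu$ gives $\nu(E)^{k+1}\le(k+1)/R$. Therefore $\mathbb P(t\in E)=\mathbb E\nu(E)\to0$, uniformly in $j$ and $\pi$.

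By Markov's inequality, all $t$ outside a set of $\pi$-mass $o(1)$ have $\mathbb P_t(t\in E)\le c_1/2$. For these $t$, the hypothesis gives
$$\mathbb P_t(g(t)\ge1/R)\ge c_1/2. \tag{C.5}$$

Now $g(t)$ is a ratio of two sums of likelihoods over tuples. Each tuple in the numerator occurs in $\Psi_-$, since $2r\le A\sqrt R/2$. Restrict the denominator to the tuples in $\Psi_+$. Apply Lemma 3.2 to the negative log-density of $F_1$, and let $\xi$ be the corresponding vector of scores. We obtain
$$\log g(t)\le\Psi_-(\xi)+\frac{\eta k}2(1+1/k)^2r^2-\Psi_+(\xi)+o_{\mathbb P}(R).$$
Since $\Delta(\pi,t)$ is deterministic, (C.3) and (C.5) force $\Delta(\pi,t)\le(1+1/k)^2qR+o(R)$. This proves (C.4).

**Step 2: from most points to every point.** Fix $j$, and consider the game in which one player picks $\pi$ and the other picks $t$. The first player wins if $\Delta(\pi,t)\le q_1R$. There are finitely many distinct winning sets, so this is a finite game.

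By (C.4), any mixed strategy $\pi$ of the second player loses with probability $1-o(1)$ to the pure strategy $\pi$. Von Neumann's minimax theorem then provides random priors $\Pi_j$, which we draw independently of the data, such that
$$\sup_j\max_{t\in T_j}\mathbb P(\Delta(\Pi_j,t)>q_1R)\to0. \tag{C.6}$$

**Step 3: the estimator.** Let $Y=\theta^0+\epsilon$, with $\theta^0\in\Theta$ and errors from $F\in\mathcal F_m$. All statements below are uniform in $\theta^0$ and $F$. Take $\tilde\theta$ and $A_0$ from Lemma C.2.

For $l\le m$, let $\hat a_l$ and $\hat v_l$ be the averages of $\psi_l'$ and $\psi_l^2$ over the residuals $Y_i-\tilde\theta_i$. These are consistent, because both functions are bounded and uniformly continuous and $R=o(n)$.

Choose $l$ to minimize $\hat v_l/\hat a_l^2$ subject to $\hat a_l,\hat v_l\ge1/m$. Let $\tau$ be $(1+\eta)\sqrt{\hat v_l}/\hat a_l$, rounded up to a multiple of $\delta$. Then $\tau$ lies in an interval $[\tau_-,\tau_+]\subset(0,\infty)$ depending only on $m$. Whp,
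$$a_l,v_l\ge1/(2m),\qquad\tau\le(1+\eta)\sqrt{V_m(F)}+2\delta. \tag{C.7}$$
Set $A=\max\{4\sqrt q,\ 2(A_0/\tau_-+1)\}$ and $j=\lceil\|\tilde\theta\|/(\tau R)\rceil+1$. Whp $\|\theta^0/\tau\|\le jR$.

Let $\rho_l$ be a primitive of $\psi_l$, and put $\mathcal L(x)=(\hat a_l\tau^2)^{-1}\sum_i\rho_l(Y_i-\tau x_i)$. On $k$-tuples of points of $T_j\cap\mathbb B(\tilde\theta/\tau,A\sqrt R)$, with mean $\bar t$, define the probability
$$\mu(t_1,\dots,t_k)\ \propto\ e^{-\eta k\mathcal L(\bar t)}\prod_{b=1}^k\Pi_j(t_b)\,e^{-\mathcal L(t_b)} .$$
The estimator is $\hat\theta'=\tau\int\bar t\,d\mu$. If any step is undefined, put $\hat\theta'=\tilde\theta$.

**Step 4: a small gap gives a small error.** Whp, the triple $(l,\tau,j)$ lies in a deterministic set of bounded size whose members satisfy $a_l,v_l\ge1/(2m)$ and $\|\theta^0/\tau\|\le jR$. Indeed, $l$ and $\tau$ take boundedly many values, and for each $\tau$ Lemma C.2 leaves at most two values of $j$. By a union bound, we may apply our lemmas as though the triple were fixed.

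Choose $t\in T_j$ with $\|t-\theta^0/\tau\|\le\delta\sqrt R$, and put $\xi=\psi_l(\epsilon)/\sqrt{v_l}$. By the choice of $A$, whp,
$$\mathbb B(t,A\sqrt R/2)\subset\mathbb B(\tilde\theta/\tau,A\sqrt R)\subset\mathbb B(t,2A\sqrt R). \tag{C.8}$$
For $w\in W(t,2A\sqrt R)$, the vector $\tau(t+w)-\theta^0$ lies in $W(\theta^0,C\sqrt R)$. Lemma 3.2 therefore gives, uniformly in such $w$,
$$\mathcal L(t+w)-\mathcal L(t)=-\frac{\sqrt{v_l}}{\hat a_l\tau}\langle\xi,w\rangle+\frac{a_l}{2\hat a_l}\big(\|w\|^2+2\langle w,t-\theta^0/\tau\rangle\big)+o_{\mathbb P}(R).$$
By (T1), $\sup_w|\langle\xi,w\rangle|\le CR$ whp. So whp the right side is within $C\delta R$ of
$$-\frac{\langle\xi,w\rangle}{1+\eta}+\frac{\|w\|^2}2 ,$$
where $C$ does not depend on $\delta$.

Apply this to each $w_b$ and to $\bar w$. Up to an additive constant and an error of at most $C\delta R$, the exponent in $\mu$ equals
$$\sum_b\Big(\langle\xi,w_b\rangle-\frac{\|w_b\|^2}2\Big)-\frac{\eta k}2\|\bar w\|^2 .$$
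Jensen's inequality and (C.8) now give, with $\pi=\Pi_j$,
$$\frac{\eta k}2\Big\|\frac{\hat\theta'}\tau-t\Big\|^2\le\log\int e^{\eta k\|\bar w\|^2/2}\,d\mu\le\Psi_+(\xi)-\Psi_-(\xi)+C\delta R .$$
Use (C.3) conditionally on $\Pi_j$, and then (C.6). Whp $\mu$ is well defined and
$$\|\hat\theta'-\theta^0\|\le\tau\big(\sqrt{q_1+C\delta}+\delta\big)\sqrt R .$$
Since $V_m$ is bounded away from zero on $\mathcal F_m$, (C.7) gives the result for small $\delta$. ∎

### C.3. Proof of Theorem 5.1

We use the variational formula
$$I(F)=\sup_\psi\ (\mathbb E_F\psi')^2/\mathbb E_F\psi^2,$$
where $\psi$ ranges over compactly supported $C^1$ functions with $\mathbb E_F\psi^2>0$ [16, Section 4.4]. For symmetric $F$, passing to the odd part of $\psi$ preserves the numerator and does not increase the denominator. Hence every symmetric $F$ with $I(F)<\infty$ belongs to $\mathcal F_m$ for large $m$, and $V_m(F)\downarrow1/I(F)$.

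*Part (ii).* By Markov's inequality, the hypothesis of Proposition C.1 holds for $F_1=\mathcal N(0,1)$ and any $q>1$. For each $m$ we thus obtain estimators with $q'=1+1/m$. Let $m=m_n\to\infty$ slowly enough that the supremum in Proposition C.1 still tends to zero. This defines $\hat\theta^*$ without reference to $F$, and (ii) follows.

*Part (iii).* Take $\sigma=1$; in general, rescale the function below. Choose an odd $C^1$ function $\psi$ with $0\le\psi'\le1$, such that $\psi'=1$ on $[-L,L]$ and $\psi'=0$ outside $[-L-\kappa,L+\kappa]$. By (5.1), uniformly over $F\in\mathcal F$,
$$\mathbb E_F\psi'\ge I(F_0),\qquad(1-\delta_0)\mathbb E\psi_L(Z_1)^2\le\mathbb E_F\psi^2\le I(F_0)+C\kappa .$$
Approximate $\psi$ by some $\psi_l$, and let $\kappa\to0$. It follows that $\mathcal F\subset\mathcal F_m$ for large $m$, and that $\limsup_m\sup_{\mathcal F}V_m\le1/I(F_0)$. This proves (iii).

*Part (i).* Suppose (i) fails. Along a subsequence, the hypothesis of Proposition C.1 then holds with some $q<1$. Apply its conclusion to standard Gaussian errors, with $m$ large. We obtain $q''<1$ and estimators with $\|\hat\theta'-\theta\|^2\le q''R$ whp, uniformly in $\theta$.

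Use $\hat\theta'$ if $\|\hat\theta'-\check\theta\|\le(A_0+1)\sqrt R$, with $A_0$ as in (C.2), and use $\check\theta$ otherwise. By (C.2), this estimator equals $\hat\theta'$ whp, and its error has fourth moment $O(R^2)$. Its maximal risk is therefore at most $(q''+o(1))R$. Averaging over the randomization does not increase the risk. This contradicts the definition of $R$. ∎

### C.4. Proof of Corollary 5.1

By homogeneity and by splitting index sets, (5.2) remains true when its three constraints are relaxed by fixed factors. Thus $h_*\to0$, and $\phi\to1$ for each fixed $c$, uniformly over $|S|=s$. Any $u$ in the definition of $h$ eventually has $\|u\|\le2$, so $h\to0$ whenever $N=O(N_*)$.

By (5.1), Huber's loss has $a\ge I(F_0)\ge v$ under the laws considered. Theorem 3.1 with $c$ large gives the stated bound for $\hat\beta$. For the squared loss and Gaussian noise, (3.3) similarly gives $R\le(2+o(1))s\log(p/s)$.

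For the reverse inequality we use the standard independent block prior, as in [23]. Take $s$ blocks of $M=\lfloor p/s\rfloor$ coordinates. In each block, put one coefficient $b=\sqrt{2(1-\eta)\log M}$ at a uniform position.

Condition on the other blocks. The log-likelihood ratio of the true position against an empty block is at most $(1-\eta/2)\log M$ whp. By a change of measure, any rule finds that position with probability at most $M^{-\eta/2}+o(1)$. A posterior draw $\beta'$ therefore has $\mathbb E\|\beta'-\beta\|^2=(2-o(1))sb^2$. By (5.2), the Bayes risk is
$$\tfrac12\mathbb E\|X(\beta'-\beta)\|^2=(1-o(1))sb^2 .$$
Letting $\eta\to0$ gives $R\ge(2-o(1))s\log(p/s)$, and in particular $R\to\infty$. ∎
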